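\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Accurate False Discovery Rate Control for Any Number of $t$-tests under a Density Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $m$ Student's $t$ tests with sample size $n$ and skewed noise, the normal and bootstrap calibrations are known to give accurate false discovery rate (FDR) control when $\log m=o(n^{1/3})$ and $\log m=o(n^{1/2})$, respectively. We show that no restriction on $m$ is needed if the standardized densities are bounded by $K(1+|y|)^{-3-1/K}$. The densities are unknown and may differ from test to test, and the tests are independent or locally dependent. We estimate the false discovery proportion of the ordinary $t$ statistics simultaneously at all cutoffs that give enough rejections. The sample size needed for a given accuracy does not depend on $m$. The resulting procedure asymptotically controls the FDR for arbitrary means. If the nonzero effect sizes are at least of order $\min\{1,\sqrt{\log m/n}\}$, the null proportion is at least the nominal level, and a growing number of signals can be discovered, then the FDR converges to that level. The main tool is a partial bootstrap, whose rejection probabilities asymptotically form a moment sequence. Moment conditions cannot replace the density bound: even for bounded noise, if $m^{1/n}/n\to\infty$, every valid procedure can miss signals that a single cutoff separates from the nulls.
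\end{abstract}

\section{Introduction}

Screening studies in genomics test a large number of means,
\[
H_{0i}:\ \mu_i=0\quad\mbox{against}\quad H_{1i}:\ \mu_i\ne0,\qquad 1\le i\le m,
\]
from a small number $n$ of independent copies $(X_{k1},\dots,X_{km})$ of a vector $(X_1,\dots,X_m)$. Let $T_i=\sqrt n\bar X_i/\hat s_i$ be Student's statistic for the $i$th variable. A cutoff $t$ gives
\[
R(t)=\sum_{i=1}^mI\{|T_i|>t\}\ \mbox{ rejections, of which }\ V(t)=\sum_{i:\mu_i=0}I\{|T_i|>t\}\ \mbox{ are false.}
\]
The false discovery proportion (FDP) is $V/(R\vee1)$ and the FDR is its expectation. The method of Benjamini and Hochberg (1995) estimates $V(t)$ by $m$ times a null tail probability, and takes the smallest cutoff at which the estimate is at most $\alpha R(t)$. For non-normal populations this probability is unknown. It has to be approximated with small relative error, possibly at levels near $1/m$.

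How large can $m$ be? Fan, Hall and Yao (2007) studied this question for the family-wise error rate, and Liu and Shao (2014) for the FDR. Liu and Shao proved that normal calibration is accurate for $\log m=o(n^{1/3})$. They also found a phase transition: for skewed populations and sparse signals, the FDR tends to one when $\log m/n^{1/3}\to\infty$. Their pooled bootstrap reaches $\log m=o(n^{1/2})$ under sub-Gaussian tails, and their regularized bootstrap does so under six moments. Zou, Ren, Guo and Li (2020) corrected for skewness by sample splitting. The recent preprints arXiv:2612.11551 and arXiv:2612.20356 give Gaussian and bootstrap approximations for moderate deviations in high dimensions. Restrictions on $m$ can be avoided if the null has a symmetry or another known invariance; see Arias-Castro and Chen (2017) and Ignatiadis and Roquain (2026). Unknown skewed noise provides no such invariance.

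There is a natural reason to expect a limit on $m$. When $\log m$ is of order $n$, the relevant cutoffs are of order $\sqrt n$. (Already for $n=30$ and $m=3000$, the Bonferroni cutoff at level $0.1$ is about $0.9\sqrt n$.) The null tail is then exponentially small, at a rate that depends on the whole population law (Shao, 1997). Sharp formulas for it are available (Jing, Shao and Zhou, 2004; Borovkov, 2025), but they multiply any error in the rate by $n$. If every variable has its own law, only $n$ observations are available to estimate each rate.

In this paper we prove that there is nevertheless no limit on $m$, provided the standardized populations satisfy a density bound. The bound requires slightly more than two moments. For each accuracy $\eps$ there is one sample size that suffices for every $m$. With that sample size, the FDP is estimated within $\eps$ at all cutoffs that give more than a constant number of rejections. The one qualification is that very small nonzero effects may be counted as false, which errs on the safe side. Thus $\log m$ may be of order $n$, or arbitrarily larger.

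We do not estimate any individual null tail. For large cutoffs we replace $j$ observations of each variable by resamples from its other $n-j$ observations, and count the rejections again. The removed observations supply unbiased estimates of powers of $\mu_i$. We show that the expected weighted counts are asymptotically the moments of a compactly supported measure, in which nulls and signals occupy disjoint regions. A polynomial then separates the two.

Several ingredients have earlier sources. Extrapolation by alternating sums of counts goes back to Good and Toulmin (1956). Unbiased estimation of an approximating polynomial, and moment matching for lower bounds, are used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Ignatiadis, Saha, Sun and Muralidharan (2023) use held-out replicates to estimate means under heterogeneous noise. For moderate cutoffs we extrapolate from a lower cutoff, as in extreme value theory (Weissman, 1978). Chi (2007) obtained ratio limits for large deviations of $t$ statistics from a fixed law. The moment property in Lemma \ref{mom}, which holds uniformly over laws and arbitrarily far into the tail, appears to be new.

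Section 2 describes the calibration and states the main results. Section 3 shows that the density bound and the growth of $n$ cannot be dropped. Section 4 treats dependent variables, and Section 5 contains the proofs.

\section{Main results}

In this section $X_1,\dots,X_m$ are independent. Put $Y_i=(X_i-\mu_i)/\sigma_i$, where $\sigma_i^2$ is the variance of $X_i$. For a constant $K\ge1$ we assume the following.

\begin{itemize}
\item[{\bf (C1).}] Each $Y_i$ has a density satisfying $f_i(y)\le K(1+|y|)^{-3-1/K}$.
\end{itemize}

For suitable $K$ this covers the normal, uniform, exponential and lognormal laws, and $t$ laws with more than two degrees of freedom. The $f_i$ need not be continuous, symmetric or related to each other. The $\sigma_i$ are arbitrary.

\subsection{Partial bootstrap calibration}

Let $\bar X_i^{(j)}$ be the mean of $X_{1i},\dots,X_{n-j,i}$. Draw $j$ values with replacement from these $n-j$ observations and append them. Let $T_i^{(j)}$ be Student's statistic of the resulting sample of size $n$. We use one resample for each pair $(i,j)$, drawn independently. For $0\le l\le j$ and $w=\sqrt{n-1}/t$, define
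\[
U_i^{jl}(t)=w^j\,I\{|T_i^{(j)}|>t\}\prod_{k=n-l+1}^n\frac{X_{ki}}{\bar X_i^{(j)}}.
\]
For a positive integer $d$, define coefficients $p_{jl}$ by
\[
p(y,z)=\bigl\{1-(1-y/d)^{d^2}\bigr\}(1-z^2/d)^{d^4}=\sum_{0\le l\le j}p_{jl}\,y^{j-l}z^l.
\]
Take two further constants $L$ and $W$, and put $t_*=\sqrt{n-1}/W$. Our estimate of $V(t)$ is
\begin{equation}\label{est}
\hat V(t)=\begin{cases}
\sum_{i}\sum_{j,l}p_{jl}U_i^{jl}(t),& t\ge t_*,\\[2pt]
e^{-L}R(t-L/t),& W\le t<t_*,\\[2pt]
\hat V(W)+R(t)-R(W),&0\le t<W.
\end{cases}
\end{equation}

Call the $i$th effect \emph{weak} if
\[
|\mu_i|/\sigma_i<K^{-1}\min\bigl\{1,\sqrt{(\log m)/n}\bigr\}.
\]
Let $V_K(t)$ be the number of weak effects, including the zero ones, with $|T_i|>t$. If no nonzero effect is weak, then $V_K=V$.

\begin{theorem}\label{main}
Let $K\ge1$ and $0<\eps<1$. There are constants $L,W,d,n_0$ and $r_0\ge1/\eps$, depending only on $K$ and $\eps$, with the following property. Suppose that $X_1,\dots,X_m$ are independent, (C1) holds and $n\ge n_0$. Then, for every $m$ and all means, with probability at least $1-\eps$,
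\begin{equation}\label{sand}
V(t)-\eps R(t)\le\hat V(t)\le V_K(t)+\eps R(t)\quad\mbox{for all $t\ge0$ with }R(t)\ge r_0.
\end{equation}
\end{theorem}

Some allowance for weak effects is unavoidable. A sufficiently small shift of the null variables makes $V$ zero and changes the law of the data arbitrarily little in total variation.

\subsection{FDR control for any number of tests}

Fix $0<\alpha<1$ and $r\ge r_0$. Following the thresholding formulation of Storey, Taylor and Siegmund (2004), set
\[
\hat t=\min\{t\ge0:\ R(t)\ge r,\ \hat V(t)\le\alpha R(t)\}
\]
and reject $H_{0i}$ when $|T_i|>\hat t$. If the set is empty, nothing is rejected. Otherwise the minimum exists by right continuity. We compare $\hat t$ with
\[
t_\beta=\min\{t\ge0:V(t)\le\beta R(t)\},
\]
the most powerful cutoff at level $\beta$ for an oracle who knows which hypotheses are true.

\begin{theorem}\label{fdr}
Assume the conditions of Theorem \ref{main}, with $\eps<\alpha$.
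\begin{itemize}
\item[(i).] For all means, $\pr(FDP>\alpha+\eps)\le\eps$. Hence $FDR\le\alpha+2\eps$.
\item[(ii).] Suppose that no nonzero effect is weak and at least $\alpha m$ means are zero. Then, with probability at least $1-\eps-\pr\{R(t_{\alpha-\eps})<r\}$,
\[
|FDP-\alpha|\le2\eps\quad\mbox{and}\quad t_{\alpha+\eps}\le\hat t\le t_{\alpha-\eps}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $n\to\infty$ and $r\to\infty$, with $m$ arbitrary. One can choose $L,W,d$ as functions of $n$ and $r$ alone so that the following hold for independent variables satisfying (C1) with any fixed $K$.
\begin{itemize}
\item[(i).] $\limsup FDR\le\alpha$.
\item[(ii).] Suppose that the conditions of Theorem \ref{fdr}(ii) hold and
\begin{equation}\label{sig}
{\rm Card}\bigl\{i:|\mu_i|/\sigma_i\ge C_K(m^{2/(n-1)}-1)^{1/2}\bigr\}\ge2r,
\end{equation}
where $C_K$ is a sufficiently large constant depending only on $K$. Then $FDP\to\alpha$ in probability and $FDR\to\alpha$.
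\end{itemize}
\end{corollary}

For $\log m=o(n)$, condition (\ref{sig}) asks for a growing number of effects of order $\sqrt{\log m/n}$, as in Liu and Shao (2014). Theorem \ref{fdr}(ii) also applies when the oracle finds only a small fraction of the signals. Our assumptions are not nested with those of Liu and Shao, who need more moments but no density.

\medskip
\noindent{\bf Remark.} The rejections use the $t$ statistics of all $n$ observations. Setting a few observations aside would change the problem in this range. For normal null data and fixed $w$, removing one observation multiplies the probability that the sample coefficient of variation is below $w$ by a factor tending to $(1+w^{-2})^{1/2}$. The constants in Theorem \ref{main} come partly from compactness arguments. They are not explicit, and we make no claim about the performance of (\ref{est}) in small samples.

\section{Phase transition without a density bound}

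Under moment conditions alone there is a limit on $m$, and it applies to every procedure, whether or not it uses $t$ statistics.

\begin{theorem}\label{low}
There is an absolute constant $b$ with the following property. Let $n,r\to\infty$ and $m^{1/n}/(nr^2)\to\infty$. Consider any procedure with $FDR\le\alpha$ whenever the $X_i$ are independent, have densities and satisfy $|Y_i|\le b$. Then there is a sequence of such models, with at least $r$ nonzero effects, all satisfying $|\mu_i|/\sigma_i\ge1$, in which
\begin{itemize}
\item[(i).] a nonrandom cutoff rejects all false null hypotheses, with $FDP\to0$ in probability;
\item[(ii).] the procedure rejects nothing with probability at least $1-\alpha-o(1)$.
\end{itemize}
\end{theorem}

In particular the theorem applies when $\log m\ge(1+\delta)n\log n$ and $r$ grows slowly. We do not know whether $n\log n$ is the exact limit for this type of failure. The next result shows that $n_0$ in Theorem \ref{main} must diverge as $\eps\to0$.

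\begin{proposition}\label{fixed}
There is an absolute $K$ such that, for each fixed $n\ge2$ and all small $\eps$, no estimator and no $r_0$ satisfy the conclusion of Theorem \ref{main} at sample size $n$.
\end{proposition}

\section{FDR control under dependence}

Independence can be replaced by the following condition.
\begin{itemize}
\item[{\bf (C2).}] The variables can be divided into $\chi$ groups, within each of which they are mutually independent.
\end{itemize}
Dependence between groups is unrestricted. By graph colouring, (C2) holds if the variables have a dependency graph with maximal degree below $\chi$.

\begin{theorem}\label{dep}
Under (C2) in place of independence, Theorems \ref{main} and \ref{fdr} hold with $r_0$ replaced by $\chi r_0$. Corollary \ref{cor} holds if $r/\chi\to\infty$, with tuning constants depending on $n$ and $r/\chi$.
\end{theorem}

\section{Proof of main results}

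We begin with four lemmas about one variable $X=\mu+Y$, with law $P$ and density $f$. By scale invariance we take $\sigma=1$. For $x\in\mathbb R^N$ write $\bar x$ for the mean, $s^2=s(x)^2=N^{-1}\sum(x_k-\bar x)^2$ and $c(x)=s/|\bar x|$. Then $T=\sqrt{n-1}\,\bar X/s$. Put $g(t)=\pr(|T|>t)$.

\begin{lemma}\label{mod}
Let $\theta=\sqrt n|\mu|/t$. Given $K$ and $L,\delta>0$, there is $W>1+\sqrt L$ such that, for $W\le t\le\sqrt n/W$,
\[
\Bigl|\frac{e^{-L}g(t-L/t)}{g(t)}-e^{-L\min(\theta,1)}\Bigr|\le\delta,
\qquad\mbox{and}\qquad g(t)\le e^{-t^2/4}\ \mbox{ if }\theta\le1/4.
\]
\end{lemma}

\pf It is enough to consider sequences of laws with $t\to\infty$, $u=t/\sqrt n\to0$ and $\mu/u\to\vartheta\in[-\infty,\infty]$. By (C1), $Y^2$ is uniformly integrable, so $s\to1$ in probability. If $|\vartheta|>1$, then $g(t)\to1$ and we are done. For $|\vartheta|\le1$ we show that $g_+(t)=\pr(T>t)$ satisfies
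\begin{equation}\label{one}
t^{-2}\log g_+(t)\to-(1-\vartheta)^2/2,\qquad g_+(t-L/t)/g_+(t)\to e^{L(1-\vartheta)}.
\end{equation}
Applying (\ref{one}) to $X$ and $-X$ gives the lemma, since one tail is negligible when $\vartheta\ne0$.

Let $B=u^{-\kappa}$ with $2K/(2K+1)<\kappa<1$. Then $Bu\to0$, $\pr(|Y|>B)=o(u^2)$ and $\beta=\ep(Y\mid|Y|\le B)=o(u)$. Put $\psi(y)=(y-\beta)I\{|y|\le B\}$, so that $\ep\psi(Y)=0$ and $\ep\psi(Y)^2=\ep Y\psi(Y)\to1$. Let $\pr_\lambda$ multiply the density of each observation $Y_k$ by $1+\lambda\psi$. Set $\zeta=(nu)^{-1}\sum\psi(Y_k)$.

\emph{Step 1.} Let $0\le\lambda=o(u)$ and $t'/t\to1$. We claim that $t^{-2}\log\pr_\lambda(T>t')\to-(1-\vartheta)^2/2$ and that, in probability under $\pr_\lambda(\cdot\mid T>t')$,
\begin{equation}\label{cond}
\zeta\to1-\vartheta,\qquad\bar Y/u\to1-\vartheta,\qquad s\to1.
\end{equation}
This step is a truncation argument of the kind used by Shao (1997). Fix $z>1-\vartheta$. Under $\pr_{zu}$ we have $T/t\to\vartheta+z>1$, and the log likelihood ratio of $\pr_{zu}$ to $\pr_\lambda$ is $z^2t^2/2+o_{\pr}(t^2)$. Letting $z\downarrow1-\vartheta$ gives the lower bound on $\pr_\lambda(T>t')$.

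For fixed $\eta>0$, consider the events $\{s<1-\eta\}$ and $\{$more than $\eta t^2$ of the $|Y_k|$ exceed $B\}$. Their probabilities are $o(e^{-At^2})$ for every $A$. For the first, apply Hoeffding's (1963) inequality to the $U$-statistic whose kernel is $(y-y')^2/2$ truncated at a large constant. For the second, use the binomial tail bound and $n\pr(|Y|>B)=o(t^2)$. The same holds if $\eta\to0$ slowly. Outside these events, the Cauchy--Schwarz inequality gives $|\bar Y-u\zeta|\le o(u)(1+s+|\bar Y|)$. There $T>t'$ implies
\[
\zeta\ge(1-o(1))s-\vartheta-o(1),\qquad s\ge1-o(1).
\]
Bernstein's inequality and $Bu\to0$ give $\pr_\lambda(\zeta>z)\le\exp\{-z^2t^2/2+o(t^2)\}$ for fixed $z>0$. Together with the lower bound, this proves the claim.

Under the same conditional law, if $|\varphi_n(y)|\le C(1+y^2)$, then
\begin{equation}\label{lln}
n^{-1}\sum\varphi_n(Y_k)-\ep_\lambda\varphi_n(Y)\to0.
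\end{equation}
For bounded $\varphi_n$ this follows from Hoeffding's inequality, since $t^2=o(n)$. The general case follows by truncation, since $n^{-1}\sum Y_k^2\to1$ by (\ref{cond}).

\emph{Step 2.} Take $\lambda=L'/(nu)$ with $L'>0$ fixed. The log likelihood ratio of $\pr_\lambda$ to $\pr_0$ is $L'\zeta+O(\lambda^2\sum\psi(Y_k)^2)$. Given $T>t$, it tends to $L'(1-\vartheta)$ under both measures. Hence
\begin{equation}\label{lr}
\pr_\lambda(T>t)/g_+(t)\to e^{L'(1-\vartheta)}.
\end{equation}
We couple the two laws. With probability $\lambda\psi^-(Y_k)$, replace $Y_k$ by an independent draw from the law of $Y$ reweighted by $\psi^+$. The resulting $Y_k'$ has law $\pr_\lambda$. We have $\ep(Y_k'-Y_k\mid Y_k)=\lambda\varphi_n(Y_k)$, where $|\varphi_n(y)|\le C(1+y^2)$ and $\ep\varphi_n\to1$. The conditional means of $(Y_k'-Y_k)^2$ and $|Y_k'^2-Y_k^2|$ are at most $C\lambda B(1+Y_k^2)$. The same statements hold on conditioning on $Y_k'$ instead of $Y_k$.

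Since $B=o(n\lambda)$, (\ref{cond}) and (\ref{lln}) give $\bar Y'-\bar Y=\lambda(1+o_{\pr}(1))$ and $s'^2-s^2=O_{\pr}(\lambda B)=o_{\pr}(t^{-2})$. This holds given $T>t-L/t$, and also given $T'>t$. In both cases $T'-T=(L'+o_{\pr}(1))/t$. Consequently $g_+(t-L/t)/\pr_\lambda(T>t)$ is at most $1+o(1)$ if $L'>L$, and at least $1-o(1)$ if $L'<L$. Now let $L'\to L$ in (\ref{lr}). \qed

In the next three lemmas $W\ge1$ is fixed. Constants $C$ depend only on $K$ and $W$, and constants $C_j$ also on $j$. All statements are uniform in $P$ and $w$. For $0<w\le2W$ put
\[
a=1+|\mu|,\qquad h=\min(1,aw),\qquad G_N(w)=P^N\{c(x)<w\},
\]
and let $\Q$ be $P^N$ conditioned on $c(x)<w$. Note that $w\le Ch$ and $g(t)=G_n(\sqrt{n-1}/t)$.

We use two elementary facts. First,
\begin{equation}\label{rss}
\frac{Nc(x)^2}{1+c(x)^2}=\min_b\sum_{k=1}^N(1-bx_k)^2.
\end{equation}
Second, append $z_1,\dots,z_j$ to $x$ and put $y_q=(z_q-\bar x)/s$. If $j$, $c(x)$ and the $y_q$ are bounded, then
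\begin{equation}\label{inf}
N\log\frac{c(x,z)}{c(x)}=\frac12\sum_{q=1}^j\Bigl(y_q^2-1-\frac{2s}{\bar x}y_q\Bigr)+O(1/N).
\end{equation}

\begin{lemma}\label{typ}
For large $N$ we have $C^{-N}h^{N-1}\le G_N(w)\le C^Nh^{N-1}$ and
\begin{itemize}
\item[(i).] $\Q(|\bar x|/a\notin[1/z,z])\le(C/z)^{N/C}$ for $z\ge C$.
\end{itemize}
For each $\delta>0$ there are $\rho,M>0$ such that, for large $N$,
\begin{itemize}
\item[(ii).] with $\Q$-probability at least $1-e^{-N}$, every interval of $P$-mass at most $\rho h$ contains fewer than $\delta N$ sample points;
\item[(iii).] $\Q(h/M\le s\le Mh)\ge1-\delta$.
\end{itemize}
\end{lemma}

\pf The set $\{x\in\mathbb R:|x-\mu|\le2,\ |x|\ge1/(8K)\}$ has mass at least $1/2$, and on it $|x|\ge a/(48K)$. Cut it into at most $C/h$ intervals of length at most $h/(48K)$. A sample lying in one interval has $c\le h/(2a)<w$. By convexity, $G_N(w)\ge2^{-N}(h/C)^{N-1}$.

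Suppose $c(x)<w$ and let $\beta=1/(1+16W^2)$. By Cantelli's inequality at least $\beta N$ points satisfy $x_k/\bar x>1/2$. By Chebyshev's inequality one of them, say $\xi=x_i$, also has $|\xi-\bar x|\le s/\sqrt\beta$. Thus $1/2<\xi/\bar x\le C$ and
\begin{equation}\label{ker}
1\le C^N\prod_{k\ne i}\gamma_\xi(x_k),\qquad\gamma_\xi(x)=\exp\{-(x-\xi)^2/(w\xi)^2\}.
\end{equation}
We need three bounds, valid for all $\xi\ne0$:
\begin{align}
\ep\gamma_\xi(X)I\{|X|\ge za\}&\le Cw/z\qquad(z\ge2),\label{b1}\\
\ep\gamma_\xi(X)&\le Ch,\label{b2}\\
\ep\gamma_\xi(X)&\le Cw/z\qquad(z\ge4,\ |\xi|\le a/z).\label{b3}
\end{align}
They follow from $\int\gamma_\xi\le2w|\xi|$ and $\gamma_\xi(x)\le w|\xi|/|x-\xi|$. For (\ref{b1}), use $f(x)\le4K/x^2$ on $|x|\ge2a$ and split at $|x|=|\xi|/2$. For (\ref{b2}), only $|x|<2a$ remains. Its contribution is at most $\min(1,Cwa)$ if $|\xi|\le4a$, and at most $2w$ otherwise. For (\ref{b3}), use $f\le4K/a^2$ on $|x|\le a/2$ and $\gamma_\xi\le4w/z$ elsewhere.

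Integrate (\ref{ker}) and sum over $i$. By (\ref{b2}), $G_N(w)\le C^Nh^{N-1}$. Each exceptional event adds a small factor to this bound, while the choices of indices below cost only another $C^N$.

If $|\bar x|>za$, at least $\beta N-1$ points other than $x_i$ exceed $za/2$ in absolute value, and (\ref{b1}) gives the factor $(C/z)^{\beta N-1}$. If $|\bar x|<a/z$, (\ref{b3}) gives $(C/z)^{N-1}$. In (ii), shrink the interval until its endpoints are sample points. Apart from these and $x_i$, at least $\delta N-3$ points lie in it. Integrating those points first gives $\rho^{\delta N-3}$. Division by the lower bound on $G_N(w)$ proves (i) and (ii).

The interval $\bar x\pm2s$ contains at least $3N/4$ points and has mass at most $4Ks$. So (ii) gives the lower bound in (iii). If $aw$ is below a large constant, the upper bound follows from $s<w|\bar x|$ and (i). Otherwise $h=1$, and $G_N(w)\ge\pr(|\bar x|\ge a/2,\ s\le4)\ge1/2$. Then $\Q(s>M)\le2/M^2$. \qed

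\begin{lemma}\label{anti}
(i). Fix $j\ge0$ and $\delta>0$. There is $\eta>0$ such that, for large $N$, all indices $i_1,\dots,i_j$ and all real $v$,
\[
\Q\bigl(|N\log c(x,x_{i_1},\dots,x_{i_j})-v|\le\eta\bigr)\le\delta.
\]
(ii). Fix $j$, and let $w\le W$ and $n$ be large. There is $w_j\in[w,2w]$ such that $c(x,z)<w$ implies $c(x)<w_j$ for all $x\in\mathbb R^{n-j}$ and $z\in\mathbb R^j$, and
\[
w^jG_{n-j}(w_j)\le C^jG_n(w).
\]
\end{lemma}

\pf (i). Under $\Q$, given the other coordinates, $x_k$ has law $P(\cdot\mid S_k)$, where $S_k$ is the set of its values that keep $c<w$. Let $b\neq0$ be the minimizer in (\ref{rss}). Then $S_k$ contains the interval $\{z:|1-bz|\le|1-bx_k|\}$. These intervals are nested, and the $k$th contains $x_k$. If $\delta N/4$ of them had mass at most $\rho h$, the largest of these would contain $\delta N/4$ points. Lemma \ref{typ}(ii) and exchangeability therefore give $\Q\{P(S_k)\le\rho h\}\le\delta/4+o(1)$ for suitable $\rho$. For large $A$ and $M$, we also have $|x_k-\bar x|\le As$ and $s\le Mh$ outside probability $\delta/4$.

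Fix $k\notin\{i_1,\dots,i_j\}$, and let $x'$ be the augmented sample with $x_k$ removed. Outside the exceptional events, $s/2\le s(x')\le C_js$ and $|\bar x'-\bar x|\le C_js/\sqrt N$. Hence $y=(x_k-\bar x')/s(x')$ satisfies $|y|\le2A+2$, and
\[
P(S_k)>\rho h,\qquad s(x')\le C_jMh,\qquad c(x')\le C_j.
\]
These last three conditions do not involve $x_k$. Given them, by (\ref{inf}), the event in (i) confines a monic quadratic in $y$ to an interval of length $O(\eta)+o(1)$. The corresponding values of $y$ have Lebesgue measure at most $C\sqrt{\eta+o(1)}$. Since $f\le K$, their conditional probability is at most $C_jM\sqrt{\eta+o(1)}/\rho$. This is below $\delta/4$ for small $\eta$.

(ii). Appending points cannot decrease the right side of (\ref{rss}). So we may take $w_j=we^{Cj/n}$. Part (i), with $j=0$ and $\delta=1/2$, gives
\begin{equation}\label{dbl}
G_N(w)\le2G_N(we^{-\eta/N}),\qquad w\le2W.
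\end{equation}
By Lemma \ref{typ}(ii), the interval $\bar x\pm2s$ has mass at least $h/C$ with $\Q$-probability at least $1/2$. Appending a point of this interval raises $\log c$ by at most $C/N$. Thus $G_{N+1}(we^{C/N})\ge hG_N(w)/C$. With (\ref{dbl}) this gives $G_N(w)\le(C/h)G_{N+1}(w)$ for $w\le W$. Apply this $j$ times, use (\ref{dbl}) to pass from $w$ to $w_j$, and recall that $w\le Ch$. \qed

The next lemma is the central step.

\begin{lemma}\label{mom}
Let $w=\sqrt{n-1}/t\le W$. For fixed $l\le j$ and large $n$,
\begin{equation}\label{var}
|\ep U^{jl}(t)|\le C^jg(t),\qquad\ep\{U^{jl}(t)\}^2\le C_jg(t).
\end{equation}
Every sequence $(n,P,t)$ of this kind with $n\to\infty$ has a subsequence along which
\[
\ep U^{jl}(t)/g(t)\to\int y^{j-l}z^l\,d\nu(y,z)\qquad\mbox{for all }0\le l\le j,
\]
where $\nu$ is a probability measure on $[0,C]\times[-C,C]$. If $\mu=0$ throughout, $\nu$ is supported on $\{y\ge1/C,\ z=0\}$. If $|\mu|\ge\mu_0$ throughout, with $0<\mu_0\le1$, it is supported on $\{|z|\ge\mu_0y/C\}$.
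\end{lemma}

\pf Let $Z$ be the first $n-j$ observations and $Z^*$ the $j$ resamples. The removed observations are independent of both, so
\[
\ep U^{jl}=w^j\,\ep\bigl[(\mu/\bar Z)^lI\{c(Z,Z^*)<w\}\bigr].
\]
The indicator vanishes outside $E=\{c(Z)<w_j\}$, and $w^j\pr(E)\le C^jg(t)$ by Lemma \ref{anti}(ii). By Lemma \ref{typ}(i), $\ep(|a/\bar Z|^q\mid E)\le C^q$ for fixed $q$ and large $n$. Since $\ep X^2\le a^2$, this proves (\ref{var}).

For $D\ge1$, divide the line into $D'=\lceil D/h\rceil$ intervals of equal $P$-mass, called cells. Let $Z_q'$ be a fresh draw from $P$ conditioned on the cell of $Z_q^*$. Define
\[
M^{jl}=w^j\,\ep\bigl[(\mu/\bar Z)^lI\{c(Z,Z')<w\}\bigr].
\]
We first show that
\begin{equation}\label{close}
\lim_{D\to\infty}\limsup_{n\to\infty}|\ep U^{jl}-M^{jl}|/g(t)=0.
\end{equation}
Both indicators vanish outside $E$. By the Cauchy--Schwarz inequality, it suffices to show that they differ with small probability given $E$.

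Fix $\delta>0$ and take $\eta$ from Lemma \ref{anti}(i). Choose $A$ and $M$ so that, outside conditional probability $\delta$, we have $h/M\le s(Z)\le Mh$ and $|Z_q^*-\bar Z|\le As(Z)$ for all $q$. By (\ref{inf}), there is $\eta'>0$ such that moving each $Z_q^*$ by at most $\eta'h$ then changes $(n-j)\log c$ by less than $\eta$.

At most $2AM/\eta'+2$ cells longer than $\eta'h$ meet $\bar Z\pm AMh$. Each has mass at most $h/D$. By Lemma \ref{typ}(ii), for large $D$ these cells together contain at most a fraction $\delta/(j+1)$ of the points of $Z$, with conditional probability tending to one. If no $Z_q^*$ falls in them, the indicators can differ only when $(n-j)\log c(Z,Z^*)$ is within $\eta$ of $(n-j)\log w$. The total conditional probability is at most $3\delta+o(1)$, which proves (\ref{close}).

Next we compute $M^{jl}$. Write $\Delta(v)$ for the cell containing $v$, and $\hat P_x$ for the empirical law of $x$. Given $Z$, the $Z_q'$ are independent with density $D'\hat P_Z(\Delta(\cdot))$ with respect to $P$. Taking $N=n$ in $\Q$ and $Z=(x_1,\dots,x_{n-j})$, we get the exact identity
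\[
\frac{M^{jl}}{g(t)}=\ep_{\Q}\Bigl[(\mu/\bar Z)^l\prod_{k=n-j+1}^nwD'\hat P_Z(\Delta(x_k))\Bigr].
\]
Each factor in the product is at most $wD'\le CD$. Also $\bar Z/\bar x=1+O(n^{-1/2})$ on $\{c(x)<w\}$. For fixed $D$ we may therefore replace $\bar Z$ and $\hat P_Z$ by $\bar x$ and $\hat P_x$, with error $o(1)$. Now average over permutations of the coordinates, and replace sampling of the $j$ indices without replacement by sampling with replacement, as in Diaconis and Freedman (1980). This gives
\[
\frac{M^{jl}}{g(t)}=\ep_{\Q}\,y^{j-l}z^l+o(1),\qquad y=wD'\sum_\Delta\hat P_x(\Delta)^2,\quad z=\frac{\mu y}{\bar x}.
\]

By (\ref{close}), we can let $D=D_n\to\infty$ so slowly that $\ep U^{jl}/g(t)-\ep_{\Q}y^{j-l}z^l\to0$ for all $j,l$. By (\ref{var}), the laws of $(y,z)$ are tight and each moment is eventually bounded. A subsequence converges weakly, with all moments, to some $\nu$. The moments of order $j$ of $\nu$ are at most $C^j$, so $\nu$ lives on the stated rectangle.

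Finally, $|\bar x|\le Ca$ with $\Q$-probability tending to one. On this event $|z|\ge|\mu|y/(Ca)$, which gives the last assertion. If $\mu=0$, then $z=0$, $s\le Cw$ and $wD'\ge1$. At least $3/4$ of the sample lies in the cells that meet $\bar x\pm2s$. There are at most $4KsD'+2\le CwD'$ such cells. The Cauchy--Schwarz inequality now gives $y\ge1/C$. \qed

\subsection{Proof of Theorem \ref{main}, also under (C2)}

Independence is the case $\chi=1$. Put $r=\chi r_0$ and $\delta=\eps/10$. We may assume $m\ge r\geq2$. Write $\hat V=\sum_iv_i$, where $v_i$ is the contribution of the $i$th variable to (\ref{est}), and put $g_i(t)=\pr(|T_i|>t)$.

\emph{Bias.} We choose the constants so that, for all $t\ge0$,
\begin{equation}\label{bias}
\begin{array}{ll}
-\delta g_i\le\ep v_i\le(1+\delta)g_i&\mbox{for every }i,\\[2pt]
\ep v_i\ge(1-\delta)g_i&\mbox{if }\mu_i=0,\\[2pt]
\ep v_i\le2\delta g_i+1/m&\mbox{if the $i$th effect is not weak.}
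\end{array}
\end{equation}

Choose $L$ with $e^{-L/(4K)}\le\delta/2$, and take $W$ from Lemma \ref{mod} with accuracy $\delta/2$. Let $n_0$ be large enough that $W<t_*$. For $W\le t<t_*$ the first two lines of (\ref{bias}) follow at once. For the third, $\ep v_i\le\delta g_i$ if $\theta\ge1/(4K)$. If $\theta<1/(4K)$ and the effect is not weak, then $t>4\sqrt{\log m}$, so $\ep v_i\le2g_i\le2m^{-4}\le1/m$.

For $t<W$ we have $\ep v_i(t)=\ep v_i(W)+g_i(t)-g_i(W)$. An effect that is not weak has $g_i(W)\ge1-\delta/2$ when $n_0$ and $r_0$ are large. So (\ref{bias}) holds here too.

Now let $t\ge t_*$ and put $\mu_0=1/(8KW)$. For large $d$ we have $0\le p\le1$ on the rectangle of Lemma \ref{mom}. On its part $\{y\ge1/C,\ z=0\}$ we have $p\ge1-e^{-d/C}$. On its part $\{|z|\ge\mu_0y/C\}$,
\[
p(y,z)\le dy\exp(-d^3\mu_0^2y^2/C^2)\le C/(\mu_0\sqrt d).
\]
Fix $d$ so that both errors are below $\delta/2$. By Lemma \ref{mom}, applied to any putative sequence of counterexamples, the first two lines of (\ref{bias}) hold uniformly for large $n$. So does the third when $|\mu_i|/\sigma_i\ge\mu_0$.

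If an effect is smaller than $\mu_0$ but not weak, then $\log m\le n/(64W^2)$. Lemma \ref{mod} gives $g_i(t)\le g_i(t_*)\le e^{-(n-1)/(4W^2)}$. By (\ref{var}), $\ep v_i\le1/m$ for large $n$. This proves (\ref{bias}).

\emph{Fluctuations.} Let $Z_i(t)$, $t\ge\tau$, be nonnegative, nonincreasing, right continuous processes that are independent within each group of (C2). Then
\begin{equation}\label{max}
\ep\sup_{t\ge\tau}\Bigl|\sum_i\{Z_i(t)-\ep Z_i(t)\}\Bigr|\le4\Bigl\{\chi\sum_i\ep Z_i(\tau)^2\Bigr\}^{1/2}.
\end{equation}
To see this for one group, write $Z_i(t)=Z_i(\tau)\pr(\xi_i>t\mid Z_i)$ with auxiliary variables $\xi_i$. By Jensen's inequality we may replace $Z_i(t)$ by $Z_i(\tau)I\{\xi_i>t\}$. Symmetrize, order the $\xi_i$, and apply Doob's $L^2$ inequality to the random signs. Summing over groups and using the Cauchy--Schwarz inequality gives (\ref{max}).

On each range in (\ref{est}), $v_i$ is a fixed linear combination of such processes: indicators, or the positive and negative parts of the $U_i^{jl}$. By Lemma \ref{mod} and (\ref{var}), each satisfies $\ep Z_i(t)^2\le C'g_i(t)$, where $C'$ depends only on $K$ and $\eps$.

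The function $\bar R(t)=\ep R(t)$ decreases continuously from $m$ to $0$. Within each range, apply (\ref{max}) to the intervals on which $2^{q-1}r\le\bar R(t)\le2^qr$, for $q\ge0$. For each $H\in\{\hat V,V,V_K,R\}$ this yields
\[
\ep\sup_{t:\bar R(t)\ge r/2}\frac{|H(t)-\ep H(t)|}{\bar R(t)}\le C''\sum_{q\ge0}\sqrt{\frac{\chi}{2^qr}}\le\frac{4C''}{\sqrt{r_0}}.
\]
For large $r_0$, all four suprema are at most $\delta$ with probability at least $1-\eps$. On this event $R(t)<r$ at a point where $\bar R(t)=r/2$. Hence $R(t)\ge r$ implies $\bar R(t)\ge r/2$.

By (\ref{bias}), $\ep V-\delta\bar R\le\ep\hat V\le\ep V_K+2\delta\bar R+1$. Taking $r_0\ge2/\delta$, we obtain
\[
V-3\delta\bar R\le\hat V\le V_K+5\delta\bar R,\qquad\bar R\le2R,
\]
at all cutoffs with $R(t)\ge r$. This is (\ref{sand}). \qed

\subsection{Proof of Theorem \ref{fdr}, Corollary \ref{cor} and Theorem \ref{dep}}

We continue under (C2), with $r\ge\chi r_0$, and work on the event (\ref{sand}). If there are rejections, then $V(\hat t)\le(\alpha+\eps)R(\hat t)$. This proves Theorem \ref{fdr}(i) and $\hat t\ge t_{\alpha+\eps}$.

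In part (ii), $V_K=V$. If $R(t_{\alpha-\eps})\ge r$, then $t_{\alpha-\eps}$ belongs to the set defining $\hat t$, so $\hat t\le t_{\alpha-\eps}$. If $\hat t=0$, the FDP is the null proportion, which is at least $\alpha$. Otherwise every $t<\hat t$ has $\hat V(t)>\alpha R(t)$, and so $V(t)>(\alpha-\eps)R(\hat t)$. Almost surely there are no ties within a group, so $V$ jumps by at most $\chi$. Thus $FDP\ge\alpha-\eps-\chi/r\ge\alpha-2\eps$.

For the corollary, use the constants of Theorem \ref{main} with $(K,\eps)=(J,1/J)$, where $J\to\infty$ so slowly that $n\ge n_0$ and $r\ge\chi r_0$. Both (C1) and the absence of weak nonzero effects persist when $K$ increases. Part (i) follows.

For part (ii), put $u_m=(m^{2/(n-1)}-1)^{1/2}\ge\sqrt{2\log m/n}$. We claim that $\ep V(t)\le1$ at $t=C_1\sqrt n\,u_m$, for a constant $C_1$ depending on $K$. Take $W$ from Lemma \ref{mod} with $L=\delta=1$. If $4\sqrt{\log m}\le\sqrt n/W$, that lemma gives $g_i(4\sqrt{\log m})\le m^{-4}$ for each null. Otherwise $u_m\ge m^{1/(n-1)}/C$, and the claim follows from the bound $G_n(w)\le(Cw)^{n-1}$ of Lemma \ref{typ}.

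With $C_K=2C_1$, every effect counted in (\ref{sig}) has $g_i(t)\to1$, uniformly. By Markov's inequality, $\pr\{R(t)\ge r\}\to1$ and $V(t)=O_{\pr}(1)$. Hence $\pr\{R(t_{\alpha-\eps})\ge r\}\to1$, and Theorem \ref{fdr}(ii) applies. \qed

\subsection{Proof of Theorem \ref{low} and Proposition \ref{fixed}}

As in Bahadur and Savage (1956), we embed a signal law in a law with mean zero. Let $\pi=m^{-1/n}$, and let $J$ be uniform on $[1,1+\eta]$ for a small $\eta$. Put
\[
P_0=\pi J+(1-\pi)Q_0,\qquad P_1=(J+Q_1)/2,
\]
where $Q_0$ and $Q_1$ are uniform on intervals of lengths $6$ and $2$, placed so that $P_0$ and $P_1$ have mean zero. For large $n$ the first interval contains the second. The laws $J,P_0,P_1$ satisfy $|Y|\le b$ for an absolute $b$.

Let $q=2r/m$. In experiment A, each variable independently has law $J$ with probability $q$, and $P_0$ otherwise. In experiment B it has law $P_1$ with probability $2^nq\le1$, and $P_0$ otherwise. The laws of one variable's sample satisfy
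\[
F_B-F_A=q\{\Lambda-(2^n-1)P_0^n\},\qquad\Lambda=(J+Q_1)^n-J^n,
\]
where powers denote product measures.

Reveal, for each observation, whether it came from $J$. This can only increase the distance between the experiments, and it makes $J$ singular to $Q_0$ and $Q_1$. Since $F_A\ge P_0^n/2$, the chi-square divergence of $F_B$ from $F_A$ is at most
\[
2q^2\int\Bigl(\frac{d\Lambda}{dP_0^n}\Bigr)^2dP_0^n=2q^2\Bigl\{\Bigl(\frac1\pi+\frac3{1-\pi}\Bigr)^n-\frac1{\pi^n}\Bigr\}\le\frac{8r^2}m(e^{4n\pi}-1)=o(1/m).
\]
So the total variation distance between the two experiments tends to zero.

In B all hypotheses are true, so the procedure rejects something with probability at most $\alpha$. In A this probability is at most $\alpha+o(1)$, and there are at least $r$ signals with probability tending to one. Some fixed configuration from A with at least $r$ signals therefore satisfies (ii).

For (i), use the cutoff $\sqrt{n-1}/\eta$. It rejects every sample drawn entirely from $J$. The expected number of such null samples is at most $m\pi^n=1$. For fixed $m$ and $n$, the probability that any other sample is rejected tends to zero as $\eta\to0$. The bounds above do not depend on $\eta$, so we can choose $\eta=\eta_n$ small enough to obtain (i). This proves Theorem \ref{low}.

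For Proposition \ref{fixed} we use collinear laws, as do Vandermeulen and Scott (2019). Let $P_z$ have density $(1+z\,{\rm sgn}\,x)/2$ on $[-1,1]$. Take $z_0=0$ and distinct $z_1,\dots,z_{n+1}\in[1/4,1/2]$. For an absolute $K$, these laws satisfy (C1) and their nonzero effects are not weak.

The weights $\prod_{l\ne j}(z_j-z_l)^{-1}$ annihilate all polynomials of degree at most $n$. Their normalized positive and negative parts are two priors on $z$ with the same first $n$ moments. They give the same law of the data, because $P_z^n$ is a polynomial of degree $n$ in $z$. One prior puts mass $\pi_n>0$ at zero and the other puts none. As $m\to\infty$, $V(0)/R(0)$ tends to $\pi_n$ under the first and equals zero under the second. Thus (\ref{sand}) cannot hold with probability $1-\eps$ under both when $\eps<\pi_n/3$. \qed

\end{document}
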